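# Recovering the Tree and Arbitrary Analytic Experts in Hierarchical Mixture of Experts: Laplace versus Softmax Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical mixture of experts (HMoE) layer outputs one weighted average of its experts. We ask when this single function determines the experts if no parametric form is assumed for them. For trees built from Softmax and Laplace gates, in input dimension at least two, we prove that real-analytic experts are identifiable exactly when every gate is Laplace. In that case the output on any open set also determines the tree, of any depth, and all gating parameters. We assume only that the gate centers are distinct and that the experts are distinct. A penalized least squares estimator recovers the unknown tree and estimates every expert at rate $\sqrt{\log n/n}$ in any analytic parametric family, with no strong identifiability condition. It attains $n^{-1/2+o(1)}$ over infinite-dimensional classes of entire functions, which include norm-bounded GELU networks of arbitrary width. For entire experts of finite order the minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$. Over the same class, a single Softmax gate rules out consistent estimation.

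## 1 Introduction

A mixture of experts (MoE) [1] combines several predictors through input-dependent weights. The hierarchical mixture of experts (HMoE) [2] produces these weights with a tree of gates. Much of its appeal lies in the hope that the fitted tree reveals groups in the data and that each fitted expert describes one of them. Such a reading is justified only if the data determine the tree and the experts.

Nguyen, Han, Harris, Saria and Ho [3] asked which combination of gates is best for estimating the experts. They compared the Softmax gate with the Laplace gate of [4] in a two-level Gaussian HMoE with linear experts and a known number of groups. Their upper bounds were best when both levels were Laplace. The layers in their experiments, however, have neural network experts and output only a weighted average. Recovering several flexible functions from one average looks impossible, because a change in one expert can be offset by a change in another. We show that Laplace gating makes it possible, and at nearly the parametric rate.

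**Related works.** Identifiability of MoE with generalized linear experts goes back to [5]. For the regression model studied here, [6, 7] treat flat and two-level Softmax gating. They obtain rates between $n^{-1/2}$ and $n^{-1/4}$, up to logarithms, for parametric experts that satisfy a linear independence condition called strong identifiability.

Other works use the whole conditional density, in which the experts appear as separate mixture components. They cover nonparametric mixtures of regressions [8], selection of the number of experts in a flat model [9], the polynomial systems behind over-specified rates [10], and functional losses for a known number of parametric experts [11]. To our knowledge, no earlier result recovers nonparametric experts, or an unknown tree of such experts, from the regression function.

Identifying a network from the singularities of its analytic continuation is an idea of Fefferman [12], and monodromy has been used for softplus networks in [13]. In those works the singularities come from a known activation function. Here they come from the gate, and the experts are left unspecified.

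**Contributions.**

**1. Identifiability.** One Softmax gate anywhere in the tree makes analytic experts unidentifiable (Proposition 2). If all gates are Laplace, the regression function determines the tree, the gates and the experts (Theorem 1). The only conditions are distinct centers and distinct experts.

**2. Convergence rates.** We prove an inverse bound (Theorem 2), derive rates for an estimator that knows neither the tree nor the gates (Theorem 3), and prove minimax lower bounds (Theorem 4). The estimator selects the depth and the number of children of every node consistently. For Laplace gating, this addresses the problem of estimating the number of experts raised in [3].

**Organization.** Section 2 defines the model and the estimator. Section 3 states the results and Section 4 discusses them. The main proofs are in Section 5, and auxiliary ones are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\phi\|_Z=\sup_Z|\phi|$. Real points are denoted by $x$ and complex points by $\zeta$. Positive constants $C,c$ may change from line to line. They depend on the objects fixed in Section 2.1 but not on $n$.

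## 2 Preliminaries

### 2.1 Problem Setup

Let $d\ge2$ and let $K\subset\mathbb R^d$ be a closed ball. Let $T$ be a finite rooted tree in which every internal node has at least two children, and let $E$ be its set of non-root nodes. Each $e\in E$ carries a *center* $a_e\in K$ and a bias $b_e\in\mathbb R$. The set $R$ of children of an internal node forms a *gate*, with weights
$$
w_e(x)=\frac{\exp(s(x,a_e)+b_e)}{\sum_{j\in R}\exp(s(x,a_j)+b_j)},\qquad e\in R.
$$
The gate is *Softmax* if $s(x,a)=a^\top x$ and *Laplace* if $s(x,a)=-\|x-a\|$. We normalize $\sum_{e\in R}b_e=0$ and write $\vartheta=(a_e,b_e)_{e\in E}$.

Each leaf $\ell$ carries an *expert* $h_\ell$, a real-analytic function on a neighborhood of $K$. Let $W_u$ be the product of the weights along the path from the root to a node $u$. The model $G=(T,\vartheta,(h_\ell))$ has size $|G|=|E|$ and regression function
$$
f_G(x)=\sum_\ell W_\ell(x)h_\ell(x).
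$$
We write $G\equiv G'$ if an isomorphism of rooted trees matches all centers, biases and experts. We call $G$ *regular* if its centers are pairwise distinct and its experts are pairwise distinct as functions. A *Laplace HMoE* is a model all of whose gates are Laplace.

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $X_i\sim\mu$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$.

**Expert classes.** For the rates, the experts belong to one of the following classes $\mathcal H$. All functions take real values at real points.

- **(P)** $\{h(\cdot,\eta):\eta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is compact and $h$ is real-analytic near $K\times\Theta$.
- **(E)** All entire functions with $|h(\zeta)|\le\Phi(\|\zeta\|)$, for a given positive increasing function $\Phi$. The case $\Phi(r)=\Lambda\exp(r^p)$ with $p>1$ is called **(E$_p$)**.
- **(H)** All holomorphic functions bounded by $\Lambda$ on $\Omega=\{\zeta\in\mathbb C^d:\operatorname{dist}(\zeta,K)<s_0\}$.

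Each class is compact in $C(K)$. Its members are holomorphic and uniformly bounded on $\Omega$, provided that $s_0$ is chosen small in case (P).

Case (P) covers linear experts and every fixed network architecture with bounded weights and analytic activations, such as tanh, SiLU or GELU. The parametrization may be redundant. The other cases cover networks of fixed depth and *arbitrary width* in which the incoming weights and bias of each unit have bounded $\ell_1$-norm. With GELU activations these lie in a class (E), and in a class (E$_3$) if there is one hidden layer. With tanh or SiLU activations they lie in a class (H).

**Penalized least squares.** Let $\mathcal G$ be the set of Laplace HMoEs, on any tree, with $|G|\le\bar m$, $|b_e|\le\bar b$ and experts in $\mathcal H$. We take a measurable minimizer
$$
\widehat G_n\in\operatorname*{arg\,min}_{G\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-f_G(X_i)\big)^2+\frac{|G|}{\sqrt n}\Big\}.
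$$

**Assumptions.**

*(A.1) The law $\mu$ is supported in $K$ and dominates a positive multiple of Lebesgue measure on some ball $B_0$.* This ball need not contain any center.

*(A.2) For all real $s$, $\mathbb E[\exp(s\varepsilon_i)\mid X_i]\le\exp(s^2\sigma^2/2)$.*

*(A.3) The true model lies in $\mathcal G^\Delta$, the set of $G\in\mathcal G$ with $\|a_e-a_{e'}\|\ge\Delta$ for $e\ne e'$ and $\|h_\ell-h_{\ell'}\|_K\ge\Delta$ for $\ell\neq\ell'$.* Every regular model in $\mathcal G$ satisfies this for some $\Delta>0$. The estimator does not use $\Delta$.

### 2.2 Regression Function Estimation

Put $\delta_n^2=\log n/n$ in case (P), and $\delta_n^2=(\log n)^{d+1}/n$ otherwise.

**Proposition 1.** *For every $G_*\in\mathcal G$, with probability at least $1-2/n$,*
$$
c\,\|f_{\widehat G_n}-f_{G_*}\|_{L^2(\mu)}^2+\frac{|\widehat G_n|-|G_*|}{\sqrt n}\le C\delta_n^2 .
$$

The proof is a standard covering argument, given in Appendix A.

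**From the regression function to the experts.** For two models on the same tree, let
$$
\mathcal D_Z(G,G')=\|\vartheta-\vartheta'\|+\max_\ell\|h_\ell-h'_\ell\|_Z .
$$
Our loss $\mathcal L(G,G')$ is the minimum of $1\wedge\mathcal D_K(G,G')$ over isomorphisms between the two trees, and it equals $1$ if there is none. It is a metric on equivalence classes. Our task is to bound it in terms of $\|f_G-f_{G'}\|_{L^2(\mu)}$.

## 3 Identifiability and Convergence Rates of Expert Estimation

### 3.1 HMoE with a Softmax Gate

Suppose that some gate is Softmax, and let $i,j$ be two of its members. For $\lambda\in\mathbb R$, make the replacement
$$
h_\ell\mapsto h_\ell+\lambda \exp(a_j^\top x+b_j)\ \text{ in the subtree of } i,\qquad
h_\ell\mapsto h_\ell-\lambda \exp(a_i^\top x+b_i)\ \text{ in the subtree of } j. \tag{1}
$$
The two changes cancel in $f_G$, and the new experts are analytic. This proves the following.

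**Proposition 2.** *If $G$ has at least one Softmax gate, then a whole line of expert tuples gives the same regression function with the same tree and gates.*

The same argument applies to any gate with analytic scores, such as a squared Euclidean distance.

### 3.2 HMoE with Laplace Gates at Every Level

For a Laplace gate the analogue of (1) is unavailable, since $\exp(-\|x-a\|)$ is not analytic at $a$. The next theorem shows that no other ambiguity arises.

**Theorem 1.** *Let $G$ be a regular Laplace HMoE and let $G'$ be any Laplace HMoE. Suppose that $f_{G'}=f_G$ on a nonempty open subset of $K$. Then $|G'|\ge|G|$, and equality implies $G'\equiv G$. In particular, two regular Laplace HMoEs with the same regression function are equivalent.*

**Mechanism.** On a line through a center $a$, the distance to $a$ equals $|s|$. Continuing $f_G$ analytically from $s>0$ to $s<0$ turns $\exp(-\|x-a\|)$ into $\exp(\|x-a\|)$ and leaves the experts unchanged. The observed function therefore determines $2^{|G|}$ weighted averages of the same experts.

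**Challenges.** The weights in these averages are unknown, and so is the tree that generates them. We must exclude every competing tree, although its experts are free functions. For the rates, we must also control analytic continuation around branch points whose positions are estimated.

The hypotheses of Theorem 1 cannot simply be dropped.

- If all groups of a two-level model share one inner gate, the two levels can be exchanged.
- If two nested binary gates have the same expert $h$ at their side leaves, then $f_G=h+ww'(g-h)$, and their order is lost.
- If $d=1$, all weights are constant to the left of the centers.
- If experts are only $C^\infty$, we may add $uW_2$ to $h_1$ and $-uW_1$ to $h_2$, for any bump function $u$ supported away from the centers.

We next make Theorem 1 quantitative.

**Theorem 2.** *There is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $G_*\in\mathcal G^\Delta$, $G\in\mathcal G$, $|G|\le|G_*|$ and $\|f_G-f_{G_*}\|_{L^2(\mu)}\le\delta$, then*
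$$
\mathcal L(G,G_*)\le
\begin{cases}
C\delta&\text{in case (P)},\\
\delta^{\,1-C/\log\log(1/\delta)}&\text{in case (E}_p),\\
C_\kappa\,\delta^{1-\kappa}\ \text{ for every }\kappa\in(0,1)&\text{in case (E)},\\
C\delta^{\gamma}\ \text{ for some }\gamma>0&\text{in case (H)}.
\end{cases}
$$

**Theorem 3.** *Assume (A.1)–(A.3). For all large $n$, uniformly over $G_*\in\mathcal G^\Delta$, the tree of $\widehat G_n$ is isomorphic to that of $G_*$ with probability at least $1-2/n$, and*
$$
\mathbb E\,\mathcal L(\widehat G_n,G_*)\le
\begin{cases}
C\sqrt{\log n/n}&\text{in case (P)},\\
n^{-1/2+C/\log\log n}&\text{in case (E}_p),\\
n^{-1/2+o(1)}&\text{in case (E)},\\
n^{-c}&\text{in case (H)}.
\end{cases}
$$

**(i) Parametric experts.** No condition on the derivatives of $h(x,\eta)$ is needed. Linear experts and networks with redundant units have the same rate as strongly identifiable experts.

**(ii) Gaussian HMoE.** Data from the Laplace–Laplace Gaussian HMoE of [3] satisfy (A.2). If the centers are distinct and the mean functions are distinct, slopes and intercepts are thus estimated at rate $\sqrt{\log n/n}$, with the numbers of groups and of experts both unknown. This is consistent with the slower bounds of [3], which concern an unpenalized over-specified estimator.

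**(iii) The penalty.** Some control of the size is necessary. A leaf can be replaced by two siblings with the same center, half the weight each, and experts $h\pm u$, without changing $f_G$.

### 3.3 Minimax Lower Bounds

**Theorem 4.** *Let the noise be $N(0,\sigma^2)$ and let $\mathcal H$ be of type (E$_p$) or (H). Fix a tree with at least one gate, and fix its gates, with $\Delta$-separated centers. Assume that $\frac12\mathcal H$ contains a $2\Delta$-separated tuple of experts for this tree. Let*
$$
\mathcal R_n=\inf_{\overline G_n}\sup_{G_*}\mathbb E\,\mathcal L(\overline G_n,G_*),
$$
*where $\overline G_n$ ranges over all estimators and $G_*$ over the models with this tree, these gates and $\Delta$-separated experts in $\mathcal H$. Then, for all large $n$:*

*(a) If all gates are Laplace, $\mathcal R_n\ge n^{-1/2+c/\log\log n}$ in case (E$_p$), and $\mathcal R_n\ge n^{-1/2+c}$ in case (H).*

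*(b) If at least one gate is Softmax, $\mathcal R_n\ge c$.*

### 3.4 Summary of Main Theoretical Findings

| Expert class | All gates Laplace | At least one Softmax gate |
|---|---|---|
| All real-analytic functions | tree, gates and experts identifiable | experts not identifiable |
| (H) | risk between $n^{-1/2+c}$ and $n^{-c}$ | no consistent estimator |
| (E$_p$) | minimax rate $n^{-1/2+\Theta(1/\log\log n)}$ | no consistent estimator |

The upper bounds hold with the tree and the gates unknown. The lower bounds hold even when both are known.

## 4 Discussion

The recommendation of [3] to use Laplace gating at every level came from comparing upper bounds for linear experts. For flexible experts observed through their average, it marks the boundary between nearly parametric recovery and no recovery at all, at every depth.

**Limitations.** Our constants come from compactness and may grow quickly with the dimension and the size of the tree. The estimator is a global minimizer, and we make no computational claim. We treat dense gates at the fixed temperature used in [3], and ReLU experts are excluded. The negative results for Softmax concern the regression model, not models in which the experts are separate components of the conditional density.

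**Future directions.** The optimal exponent in case (H) remains open, as does the dependence of the constants on $\Delta$, $d$ and $\bar m$.

## 5 Proofs for Identifiability and Convergence of Expert Estimation

**Overview.** Section 5.1 turns continuation through a center into a field automorphism. Section 5.2 uses these automorphisms to read the gates and the tree from $f_G$. Section 5.3 proves that this reconstruction is stable. Sections 5.4 and 5.5 derive the statistical bounds.

### 5.1 Reflections and Splitting Gates

Fix finitely many distinct points $a_e\in K$, indexed by $e\in E$, and an open ball $U\supset K$ on which all experts under consideration are analytic. Put
$$
r_e=\|x-a_e\|,\qquad t_e=\exp(-r_e),\qquad z_e=t_e+t_e^{-1}.
$$
Let $\mathcal O$ be the ring of real-analytic functions on $U$. Since $d\ge2$, the set $U_0=U\setminus\{a_e:e\in E\}$ is connected. Hence the ring of analytic functions on $U_0$ generated by $\mathcal O$ and all $t_e^{\pm1}$ is an integral domain. Let $\mathbb F$ be its field of fractions.

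**Lemma 1.** *For each $e$ there is an automorphism $\rho_e$ of $\mathbb F$ that sends $t_e$ to $t_e^{-1}$ and fixes $\mathcal O$ and all other $t_j$.*

*Proof.* Let $P(x,t)$ be a Laurent polynomial in $t$ with coefficients in $\mathcal O$, and suppose that $P(x,t(x))=0$ on $U_0$. For a unit vector $v$, substitute $x=a_e+sv$ and put $\exp(-s)$ in place of $t_e$. The result is analytic for $|s|<s_1$, with $s_1$ independent of $v$. It vanishes for $s>0$, hence also for $s<0$, where $\exp(-s)=t_e(x)^{-1}$.

So $P$ with $t_e$ inverted vanishes near $a_e$, and therefore on $U_0$. The substitution is thus a well-defined involution of the ring, and it extends to $\mathbb F$. ∎

**Lemma 2.** *The functions $t_e$ are algebraically independent over $\mathbb R$.*

*Proof.* Suppose not, and take a nonzero real Laurent polynomial $P$ with $P(t(x))\equiv0$ and the fewest monomials. By analyticity the relation holds on all of $\mathbb R^d$.

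On a ray $x=sv$ with $s$ large, $r_e-s$ is a convergent power series in $1/s$. The part of $P$ of total degree $k$ therefore equals $\exp(-ks)\varphi_k(1/s)$, with $\varphi_k$ analytic at $0$. If some $\varphi_k$ were nonzero, the least such $k$ would dominate as $s\to\infty$. So each homogeneous part vanishes on every ray for $s>\max_e\|a_e\|$, and is itself a relation. By minimality, $P$ is homogeneous.

By Lemma 1, the same holds after inverting any set of variables. Any two exponent vectors $k,k'$ of $P$ thus satisfy $\sum_e\pm(k_e-k'_e)=0$ for all choices of signs, so $k=k'$. But a monomial does not vanish. ∎

The $\rho_e$ commute. For $J,S\subseteq E$, write $\rho_J=\prod_{e\in J}\rho_e$, and let $\mathbb F^S$ be the subfield fixed by all $\rho_e$ with $e\in S$. Define
$$
\partial_eF=\frac{F-\rho_eF}{t_e-t_e^{-1}} .
$$
This operator is linear over $\mathbb F^{\{e\}}$ and commutes with $\rho_j$ for $j\ne e$. It satisfies $\partial_e1=0$ and $\partial_et_e=1$. Consequently the squarefree monomials in $(t_e)_{e\in S}$ are linearly independent over $\mathbb F^S$. To *compare coefficients over $\mathbb F^S$* means to expand in these monomials, using $t_e^2=z_et_e-1$.

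From now on, a *gate* is a pair $(S,c)$ with $S\subseteq E$, $|S|\ge2$, and $c\in(0,\infty)^S$ taken up to scale. Its weights are $w_j=c_jt_j/D$, where $D=\sum_{j\in S}c_jt_j$. The gates of a Laplace HMoE have $c_j=\exp(b_j)$. We say that $(S,c)$ *splits* $F\in\mathbb F$ if
$$
F=\sum_{j\in S}w_jg_j\qquad\text{with all } g_j\in\mathbb F^S .
$$

**Lemma 3.** *(a) If $(S,c)$ splits $F$, then $g_j=c_j^{-1}\partial_j(DF)$. Fix $e\in S$, normalize $c_e=1$, and put $M=D-t_e$ and $Q=1+z_eM+M^2$. Then*
$$
Q\,\partial_eF=\sum_{j\in S\setminus\{e\}}c_j(g_e-g_j)t_j,\qquad g_e=F+(t_e^{-1}+M)\,\partial_eF. \tag{2}
$$
*In particular, $\partial_eF=0$ if and only if all $g_j$ are equal.*

*(b) If a Laplace HMoE $G$ has distinct centers, each of its gates splits $f_G$. If $G$ is regular, the $g_j$ of each gate are pairwise distinct, and $\partial_ef_G\neq0$ for every non-root node $e$ of $G$.*

*Proof.* (a) The first formula is immediate. Let $L$ be the sum in (2). Then $F=g_e-L/D$, $\rho_eL=L$ and $D\cdot\rho_eD=Q$, which gives both identities.

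(b) Let $f_j$ be the regression function of the subtree rooted at $j$. For the gate $R$ below a node $u$,
$$
f_G=F_0+W_u\sum_{j\in R}w_jf_j,
$$
where $F_0$ collects the leaves outside the subtree of $u$. None of $F_0,W_u,f_j$ involves $t_e$ for $e\in R$. So the gate splits $f_G$, with $g_j=F_0+W_uf_j$.

Let $G$ be regular. By induction on the height, $f_j$ is moved by $\rho_e$ exactly when $e$ is a strict descendant of $j$. Two siblings then have different $f_j$: either both are leaves, or some reflection moves one and fixes the other. Part (a) completes the induction. ∎

### 5.2 Proof of Theorem 1

The main step is a converse to Lemma 3(b).

**Lemma 4.** *Let $G$ be a regular Laplace HMoE. If a gate $(S,c')$ splits $F=f_G$ and $S$ contains a non-root node of $G$, then $(S,c')$ is a gate of $G$.*

*Proof.* By Lemma 3, $\partial_kF\ne0$ for all $k\in S$, so $S$ consists of non-root nodes of $G$. Let $(R,c)$ be the root gate, so that $F=\sum_{j\in R}w_jf_j$. Primes mark the quantities attached to $(S,c')$. We argue by induction on the height of $G$. By Lemma 2, we may treat the $t_e$ as indeterminates in any identity with real coefficients.

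**Case 1: $S\cap R=\emptyset$.** Choose $j\in R$ whose subtree meets $S$. Apply $c_j^{-1}\partial_j(D\,\cdot)$ to $F=\sum_{k\in S}w'_kg'_k$. This operator preserves $\mathbb F^S$ and commutes with multiplication by $w'_k$. So $(S,c')$ splits $f_j$, and the induction hypothesis applies.

**Case 2: $S\subseteq R$.** Suppose that the two gates differ. Fix $e\in S$ and normalize $c_e=c'_e=1$, so that $M\ne M'$. By (2),
$$
\Gamma:=g_e-g'_e=(M-M')\,\partial_eF
$$
is a nonzero element of $\mathbb F^S$. Write
$$
L=Q\,\partial_eF=\sum_{j\in R\setminus\{e\}}L_jt_j,\qquad L'=Q'\partial_eF=\sum_{j\in S\setminus\{e\}}L'_jt_j,
$$
with $0\ne L_j\in\mathbb F^R$ and $L'_j\in\mathbb F^S$. Then
$$
L-L'=\Gamma\,(z_e+M+M'),\qquad (M-M')L'=\Gamma Q'. \tag{3}
$$
Put $\nu=\sum_{i\in R\setminus S}c_it_i$ and compare coefficients over $\mathbb F^S$. The constant term of the first identity gives
$$
\sum_{i\in R\setminus S}L_it_i=\Gamma(z_e+\nu).
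$$
The right side is nonzero, so $R\neq S$. For a fixed $j\in S\setminus\{e\}$, the coefficients of $t_j$ in (3) give
$$
L_j-L'_j=\Gamma(c_j+c'_j),\qquad L'_j\big(\nu+(c_j-c'_j)z_j\big)=\Gamma c'_j(z_e+c'_jz_j).
$$
Eliminating $L'_j$ and $\Gamma$, we obtain
$$
\Psi:=\frac{(z_e+\nu)\big(\nu+(c_j-c'_j)z_j\big)}{c'_jz_e+(c_j+c'_j)\nu+c_j^2z_j}=\sum_{i\in R\setminus S}\frac{L_i}{L_j}\,t_i .
$$
As $L_i/L_j\in\mathbb F^R$, it follows that $\Psi=\sum_{i\in R\setminus S}t_i\partial_i\Psi$. Equivalently,
$$
\Big(1-\sum_{i\in R\setminus S}\frac{t_i^2}{t_i^2-1}\Big)\Psi=-\sum_{i\in R\setminus S}\frac{t_i^2}{t_i^2-1}\,\rho_i\Psi. \tag{4}
$$
View both sides as rational functions of $z_e$ over $\mathbb R(t_k:k\ne e)$. The function $\Psi$ has exactly one finite pole, because at $z_e=-\nu$ its denominator equals $c_j\nu+c_j^2z_j\neq0$. Each $\rho_i$ in (4) changes $\nu$ and so moves this pole. The factor in parentheses is nonzero. Thus the left side has a pole that the right side lacks, a contradiction.

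**Case 3: there are $e\in S\cap R$ and $o\in S\setminus R$.** We show that this cannot occur. Let $j\in R$ be the ancestor of $o$. Then $\partial_oF=w_jH$, where $H=\partial_of_j\in\mathbb F^R$ is nonzero. Normalize $c'_o=1$, and put
$$
M'=D'-t_o,\qquad Q'=1+z_oM'+M'^2,\qquad \Psi=w_jQ'.
$$
By (2),
$$
H\Psi=\sum_{k\in S\setminus\{o\}}L'_kt_k,\qquad L'_k\in\mathbb F^S. \tag{5}
$$

*Case 3A: $S\cap R$ has a second element $e'$.* By (5), $\partial_e\partial_{e'}\Psi=0$, that is,
$$
\Psi-\rho_e\Psi=\rho_{e'}\Psi-\rho_e\rho_{e'}\Psi. \tag{6}
$$
Suppose that $j\in\{e,e'\}$, say $j=e$. As $t_{e'}\to\infty$, the left side of (6) is asymptotic to a positive multiple of $(t_e-t_e^{-1})t_{e'}$, while the right side stays bounded. This is impossible.

Suppose instead that $j\notin\{e,e'\}$, and view $\Psi=c_jt_jQ'/D$ as a function of $t_j$. The factor $Q'$ does not vanish at the root of $D$, since $z_o$ is transcendental over the remaining variables. So $\Psi$ has a pole there. The other three terms of (6) have their only finite poles at the roots of $\rho_eD$, $\rho_{e'}D$ and $\rho_e\rho_{e'}D$, which differ from the root of $D$. This is again impossible.

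*Case 3B: $S\cap R=\{e\}$.* Choose $i\in R\setminus\{e\}$. The ratio $\xi=\rho_ew_j/w_j$ equals $D/\rho_eD$, multiplied by $t_e^{-2}$ if $j=e$. It is a nonconstant Möbius function of $t_i$, so $\rho_i\xi\ne\xi$.

If $S=\{e,o\}$, then (5) shows that $\rho_e$ fixes $\Psi/t_e$. Hence $\xi=t_e^{-2}Q'/\rho_eQ'$, which is fixed by $\rho_i$. This is a contradiction.

Otherwise choose $k\in S\setminus\{e,o\}$. By (5),
$$
\Xi:=\Psi-\rho_e\Psi=(t_e-t_e^{-1})L'_e/H .
$$
The numerator is fixed by $\rho_k$ and the denominator by $\rho_i$. Therefore the matrix
$$
\begin{pmatrix}\Xi&\rho_k\Xi\\ \rho_i\Xi&\rho_i\rho_k\Xi\end{pmatrix}
=\begin{pmatrix}w_j&-\rho_ew_j\\ \rho_iw_j&-\rho_i\rho_ew_j\end{pmatrix}
\begin{pmatrix}Q'&\rho_kQ'\\ \rho_eQ'&\rho_e\rho_kQ'\end{pmatrix}
$$
is singular. The first factor is invertible because $\rho_i\xi\ne\xi$. The determinant of the second is a polynomial in $z_o$ whose coefficient of $z_o^2$ is
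$$
M'\cdot\rho_e\rho_kM'-\rho_eM'\cdot\rho_kM'=-c'_ec'_k(t_e-t_e^{-1})(t_k-t_k^{-1})\neq0 .
$$
This contradiction completes the proof. ∎

We now prove Theorem 1. Form $\mathbb F$ from the distinct points among the centers of $G$ and $G'$. Then $f_G=f_{G'}$ in $\mathbb F$.

**Step 1 - Centers.** By Lemma 3(b), the reflection at each center of $G$ moves $f_G$. So that point is also a center of $G'$, and $|G'|\ge|G|$. Assume equality. Then $G'$ has the same centers, each used once, and we label the non-root nodes of both trees by one set $E$.

**Step 2 - Gates.** Each gate of $G'$ splits $f_G$, so it is a gate of $G$ by Lemma 4. Both families of gates partition $E$, and hence they coincide. By the normalization, so do the biases.

**Step 3 - Tree and experts.** A *selection* $\mathbf s$ picks one member $\mathbf s_R$ of each gate $R$. Following it from the root leads to a leaf $\ell(\mathbf s)$ of $G$ and to a leaf $\ell'(\mathbf s)$ of $G'$. The weights of each gate sum to one, so
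$$
W_\ell=\sum_{\mathbf s:\ \ell(\mathbf s)=\ell}\ \prod_Rw_{\mathbf s_R}. \tag{7}
$$
Up to constants, these products are distinct squarefree monomials over a common denominator. They are therefore linearly independent over $\mathbb F^E$, and $h_{\ell(\mathbf s)}=h'_{\ell'(\mathbf s)}$ for every $\mathbf s$.

Both trees have $|E|+1-\#\{\text{gates}\}$ leaves, and the $h_\ell$ are distinct. So the experts of $G'$ are distinct too, and the maps $\ell(\cdot)$ and $\ell'(\cdot)$ have the same fibers.

The nodes picked by every selection in the fiber of a leaf are exactly the nodes on its path. Thus the two trees have the same root-to-leaf paths, as subsets of $E$. Since every gate has at least two members, $e$ equals $e'$ or is an ancestor of $e'$ exactly when every path through $e'$ contains $e$. The trees therefore coincide, and so do the experts. ∎

### 5.3 Proof of Theorem 2

We first show that no change of the experts can offset a first-order change of the gates. Let $v=(\alpha_e,\beta_e)_{e\in E}$ be a direction for $\vartheta$, with $\sum_{e\in R}\beta_e=0$ in each gate. Let $\dot F_v$ be the derivative of $f_G$ in that direction, with the experts held fixed.

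**Lemma 5.** *Let $G$ be a regular Laplace HMoE and let $v\ne0$. Then $\dot F_v\in\mathbb F$, and the family consisting of $\dot F_v$ and all $W_\ell$ is linearly independent over $\mathbb F^E$.*

*Proof.* The derivative of $b_j-r_j$ is
$$
y_j=\beta_j+\frac{\alpha_j^\top(x-a_j)}{r_j}=\beta_j+\kappa_j(t_j-t_j^{-1}),\qquad
\kappa_j=-\frac{\alpha_j^\top(x-a_j)}{2r_j\sinh r_j}.
$$
Since $r_j\sinh r_j\in\mathcal O$, we have $\kappa_j\in\mathbb F^E$ and $\dot F_v\in\mathbb F$. Moreover $t_jy_j=\pi_jt_j-2\kappa_j$, where $\pi_j=\beta_j+\kappa_jz_j$.

The $W_\ell$ are independent by (7). Suppose that $\dot F_v$ lies in their span. Then every gate $R$ of $G$ splits $\dot F_v$. Write $f_G=\sum_{j\in R}w_jg_j$ as in Lemma 3(b). The derivatives of the $g_j$ lie in $\mathbb F^R$, so
$$
\sum_{j\in R}\dot w_jg_j=\sum_{j\in R}w_ju_j\qquad\text{for some }u_j\in\mathbb F^R .
$$
The left side equals $\sum_{i,l\in R}w_iw_l(g_l-g_i)y_l$. Multiplying by $D^2$ gives
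$$
D\sum_jc_jt_ju_j=\sum_{i,l}c_ic_l\,t_i\,(g_l-g_i)(\pi_lt_l-2\kappa_l).
$$
Comparing the coefficients of $t_it_j$, for $i\ne j$, and of $t_i$ over $\mathbb F^R$, we get
$$
u_i+u_j=(g_i-g_j)(\pi_i-\pi_j),\qquad c_iz_iu_i=2\sum_lc_l\kappa_l(g_i-g_l). \tag{8}
$$

Fix $e\in R$ and evaluate at real points near $a_e$. There, every $\kappa_l$ with $l\ne e$ is bounded, and every $z_l$ is bounded and at least $2$. Put $\bar g=\max_l|g_l-g_e|$. Eliminating $u_e$ and $u_j$ from (8) yields
$$
|\kappa_e|\,|g_j-g_e|\Big(z_e+\frac{2c_e}{c_jz_j}\Big)\le C\bar g\qquad(j\ne e).
$$
By Lemma 3(b), $\bar g>0$ on a dense set. Maximizing over $j$ shows that $\kappa_e$ is bounded near $a_e$, which forces $\alpha_e=0$.

Hence all $\kappa_l$ vanish, and (8) reduces to $(g_i-g_j)(\beta_i-\beta_j)=0$. So $\beta$ is constant on $R$, and therefore zero. This holds for every gate, which contradicts $v\neq0$. ∎

We also use the following facts about analytic functions, proved in Appendix B.

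**Lemma 6.** *Let $B$ be a closed ball of $\mathbb R^d$ or of $\mathbb C^d$, with its Lebesgue measure.*

*(a) For bounded $Z\subset\mathbb C^d$ there is $A\ge2$ such that $\|P\|_Z\le A^{N+1}\|P\|_{L^2(B)}$ for every $N$ and every polynomial $P$ of degree at most $N$.*

*(b) Let $V\subset\mathbb C^d$ be a connected open set containing $B$ and a compact set $Z$. There are $C$ and $\theta\in(0,1)$ such that $\|\phi\|_Z\le C\|\phi\|_{L^2(B)}^\theta\|\phi\|_V^{1-\theta}$ for all bounded holomorphic $\phi$ on $V$.*

*(c) In case (P), if $B\subset K$, then $\|h-h'\|_\Omega\le C\|h-h'\|_B$ for all $h,h'\in\mathcal H$.*

Fix $G_0\in\mathcal G^\Delta$. In Steps 1–3, $G$ and $G'$ are models in $\mathcal G$ on the tree of $G_0$. They lie in a sufficiently small $\mathcal D_K$-ball about $G_0$ and satisfy $\|f_G-f_{G'}\|_{L^2(\mu)}\le\delta$. Constants in these steps may depend on $G_0$. We write $\mathcal D_Z=\mathcal D_Z(G,G')$.

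Let $\mathbf W_\vartheta(x)$ be the matrix with entries $\rho_JW_\ell(x)$, indexed by $J\subseteq E$ and the leaves $\ell$. Let $\mathbf f_G=\mathbf W_\vartheta h=(\rho_Jf_G)_J$. Each model is reflected at its own centers.

**Step 1 - Inversion from all reflections.** If elements $F_i$ of $\mathbb F$ are linearly independent over $\mathbb F^E$, then the vectors $(\rho_JF_i)_J$ are linearly independent over $\mathbb F$. This is Artin's argument: a shortest relation with one coefficient equal to $1$ is invariant under every $\rho_J$, so its coefficients lie in $\mathbb F^E$.

Consequently some maximal minor of $\mathbf W_0=\mathbf W_{\vartheta_0}$ is a nonzero analytic function on $U_0$. Choose a closed ball $B\subset B_0\cap U_0$ on which this minor does not vanish. We may take $B$ as small as Step 2 requires.

Let $\dot{\mathbf F}_v=(\rho_J\dot F_v)_J$ at $G_0$. This is the derivative of $\mathbf f_G$ in the direction $v$, because $\rho_j$ changes the sign of $y_j-\beta_j$. For $v\ne0$, Lemma 5 and Artin's argument show that $\dot{\mathbf F}_v(x)$ lies outside the range of $\mathbf W_0(x)$ for some $x\in B$. Hence
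$$
v\mapsto\max_{x\in B}\operatorname{dist}\big(\dot{\mathbf F}_v(x),\operatorname{range}\mathbf W_0(x)\big)
$$
is a norm on a finite-dimensional space. Also, $\mathbf W_0$ has a bounded left inverse on $B$. So for all $v$ and all bounded vector functions $u$ on $B$,
$$
\|v\|+\|u\|_B\le C\,\|\dot{\mathbf F}_v+\mathbf W_0u\|_B .
$$
Take $v=\vartheta-\vartheta'$ and $u=h-h'$. Uniformly on $B$, as $G,G'\to G_0$,
$$
\mathbf f_G-\mathbf f_{G'}=\mathbf W_\vartheta u+(\mathbf W_\vartheta-\mathbf W_{\vartheta'})h'
=\mathbf W_0u+\dot{\mathbf F}_v+o(\|v\|+\|u\|_B).
$$
In a small enough neighborhood of $G_0$ we conclude that
$$
\mathcal D_B\le C\,\|\mathbf f_G-\mathbf f_{G'}\|_B. \tag{9}
$$

**Step 2 - Stable continuation.** We realize each reflection by a complex loop that avoids the singularities of $G_0$. The same loop then serves for both $G$ and $G'$, although their centers differ.

Using the parameters of $G_0$, put $q_e(\zeta)=\sum_{i=1}^d(\zeta_i-a_{e,i})^2$. Let $\Pi$ be the product of $\rho_JD$ over all $J\subseteq E$ and all gate denominators $D$. It is a polynomial in the functions $z_e=2\cosh\sqrt{q_e}$, so it is entire. It is also positive on $\mathbb R^d$. Let $\Omega'$ be the subset of $\Omega$ where $\Pi$ and all $q_e$ are nonzero. Take $B$ small enough to lie in an open complex ball $V_0$ whose closure is in $\Omega'$.

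For small $\lambda>0$, consider the loop
$$
\varphi\mapsto a_e+\lambda\big(\mathrm i(1-\exp(\mathrm i\varphi)),\,1,\,0,\dots,0\big),\qquad0\le\varphi\le2\pi .
$$
Along it, $q_e=\lambda^2\exp(\mathrm i\varphi)(2-\exp(\mathrm i\varphi))$ winds once around $0$, while $\Pi$ and the other $q_j$ stay close to positive numbers. So the loop lies in $\Omega'$ and changes the sign of $r_e=\sqrt{q_e}$ only. Its base point is real, and we join it to $B$ by a real path that avoids the centers. Concatenating such loops gives, for each $J$, a loop in $\Omega'$ along which $f_{G_0}$ continues to $\rho_Jf_{G_0}$.

Cover this loop by a chain of open balls $V_0,V_1,\dots,V_k=V_0$, with closures in $\Omega'$, such that the continued branches of $r_e$ agree on consecutive overlaps. For $\vartheta$ near $\vartheta_0$, multiply each branch by the principal square root of $q_e(\zeta;\vartheta)/q_e(\zeta;\vartheta_0)$. All gate denominators then stay away from zero. So the continued weights and their $\vartheta$-derivatives are uniformly bounded on each $V_i$.

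The continuations $\phi_i$ of $f_G-f_{G'}$ to $V_i$ therefore satisfy $\|\phi_i\|_{V_i}\le C\mathcal D_\Omega$. Moreover $\|\phi_0\|_{L^2(B)}\le C\delta$ by (A.1), and $\phi_k=\rho_Jf_G-\rho_Jf_{G'}$ on $B$. Apply Lemma 6(b) on each $V_i$ in turn, passing through a closed ball in each overlap. Taking the smallest resulting exponent over $J$ and using (9), we obtain $\theta\in(0,1)$ with
$$
\mathcal D_B\le C\,\delta^{\theta}\,\mathcal D_\Omega^{1-\theta}. \tag{10}
$$

**Step 3 - Improving the exponent.** The last factor in (10) is a distance between the two models, rather than a constant. This allows us to improve on $\theta$.

*Case (P).* Lemma 6(c) gives $\mathcal D_\Omega\le C\mathcal D_B$. By (10), $\mathcal D_\Omega\le C\delta$.

*Cases (E) and (E$_p$).* Let $\Omega\subset\{\|\zeta\|\le r_0\}$, $r\ge2r_0$ and $N\ge1$. By Cauchy's estimates, each $h\in\mathcal H$ differs on $\Omega$ from its Taylor polynomial of degree $N$ by at most $\tau=2(r_0/r)^N\Phi(r)$. Lemma 6(a) gives
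$$
\mathcal D_\Omega\le C^N(\mathcal D_B+\tau).
$$
If $\mathcal D_B\le\tau$, then $\mathcal D_\Omega\le2C^N\tau$. Otherwise $\mathcal D_\Omega\le2C^N\mathcal D_B$, and we insert (10) and solve for $\mathcal D_\Omega$. In both cases,
$$
\mathcal D_\Omega\le C^N(\delta+\tau),
$$
with $C$ independent of $N$ and $r$.

Choose $N=\lceil2\log(1/\delta)/\log(r/r_0)\rceil$, so that $\tau\le2\delta^2\Phi(r)$. In case (E), a large fixed $r$ gives $\mathcal D_\Omega\le C_\kappa\delta^{1-\kappa}$. In case (E$_p$), take $r=(\log(1/\delta))^{1/p}$. Then $\tau\le2\Lambda\delta$ and $N\le C\log(1/\delta)/\log\log(1/\delta)$, which gives the stated bound for small $\delta$.

*Case (H).* Here $\mathcal D_\Omega\le C$, so $\mathcal D_B\le C\delta^\theta$. Lemma 6(b), applied to $h_\ell-h'_\ell$ with $V=\Omega$ and $Z=K$, gives $\mathcal D_K\le C\delta^\gamma$.

**Step 4 - From local to global.** There are finitely many trees, and the part of $\mathcal G^\Delta$ on each tree is compact. Cover it by finitely many of the balls above, with their radii halved. It then suffices to show that $\mathcal L(G,G_*)\to0$ as $\delta\to0$, uniformly over the pairs in the theorem.

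If this failed, compactness would give limits $G_*\in\mathcal G^\Delta$ and $G\in\mathcal G$ with $|G|\le|G_*|$, $f_G=f_{G_*}$ on $B_0$, and $G\not\equiv G_*$. This contradicts Theorem 1. ∎

### 5.4 Proof of Theorem 3

Work on the event of Proposition 1, with $n$ large. Since $\delta_n^2=o(n^{-1/2})$, we have $|\widehat G_n|\le|G_*|$ and $\|f_{\widehat G_n}-f_{G_*}\|_{L^2(\mu)}^2\le Cn^{-1/2}$. Theorem 2 gives $\mathcal L(\widehat G_n,G_*)<1$, so the trees are isomorphic.

The size term in Proposition 1 then vanishes, and $\|f_{\widehat G_n}-f_{G_*}\|_{L^2(\mu)}\le C\delta_n$. Apply Theorem 2 again with $\delta=C\delta_n$. Outside case (P), the logarithmic factors are absorbed in the stated exponents. The complementary event contributes at most $2/n$ to the expected loss. ∎

### 5.5 Proof of Theorem 4

Let $G$ have $2\Delta$-separated experts in $\frac12\mathcal H$. Suppose that $G'$ is another admissible model with $\|f_G-f_{G'}\|_K\le Cn^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is then bounded, and the two-point method [14, Theorem 2.2] gives $\mathcal R_n\ge c\,\mathcal L(G,G')$. Since the centers are separated,
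$$
\mathcal L(G,G')\ge\min\{1,\Delta,\max_\ell\|h_\ell-h'_\ell\|_K\}.
$$

For (b), use (1) with a small fixed $\lambda$. The added exponentials lie in $\frac12\mathcal H$, where in case (E$_p$) we use $p>1$.

For (a), take two sibling leaves, labelled $1$ and $2$, and a point $x_0\in B_0$ that is not a center. The ratio $\psi=W_1/W_2$ is bounded on $K$ and analytic near $x_0$. Let $P_k$ be its Taylor polynomial of degree $k-1$ at $x_0$. There is a constant $A$ such that
$$
|\psi(x)-P_k(x)|\le C(A\|x-x_0\|)^k\quad(x\in K),\qquad |P_k(\zeta)|\le C^k(1+\|\zeta\|)^k\quad(\zeta\in\mathbb C^d).
$$
These follow from Cauchy's estimates. For $x$ outside a fixed ball about $x_0$, one bounds $\psi$ and $P_k$ separately.

Let $d_K$ be the diameter of $K$. Fix an integer $m$ so large that $Ay\exp(-my^2/d_K^2)\le\exp(-1)$ for all $y\ge0$. Define
$$
\lambda=\exp(k)\,n^{-1/2},\qquad u_1(x)=\lambda\big(1-\|x-x_0\|^2/d_K^2\big)^{mk},\qquad u_2=-P_ku_1 .
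$$
Obtain $G'$ by adding these polynomials to $h_1$ and $h_2$. Then $u_1(x_0)=\lambda$, while on $K$,
$$
|f_{G'}-f_G|=W_2\,u_1\,|\psi-P_k|\le C\lambda\exp(-k)=Cn^{-1/2}.
$$

It remains to choose $k$ so that $G'$ is admissible. For $i=1,2$,
$$
|u_i(\zeta)|\le n^{-1/2}C^k(1+\|\zeta\|)^{(2m+1)k}.
$$
In case (H), take $k=\lfloor c\log n\rfloor$ with $c$ small, so that $\|u_i\|_\Omega\le n^{-1/4}$. In case (E$_p$), the last display is at most $n^{-1/2}k^{Ck}\exp(\|\zeta\|^p)$. Take $k=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, so that $k^{Ck}\le n^{1/4}$.

In both cases, for large $n$, $u_i\in\frac12\mathcal H$ and the experts remain $\Delta$-separated. Hence $\mathcal R_n\ge c\exp(k)\,n^{-1/2}$, as claimed. ∎

## Appendix A. Proof of Proposition 1

The map $(\vartheta,h)\mapsto f_G$ is Lipschitz for the supremum norm on $K$. Hence $\{f_G:G\in\mathcal G\}$ has a $1/n$-net of log-cardinality at most $Cn\delta_n^2$. In case (P) this follows by covering $\Theta$. Otherwise it follows from the classical fact that the bounded holomorphic functions in (H) have $\eta$-entropy at most $C(\log(1/\eta))^{d+1}$ in $C(K)$ [15].

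For $f$ in the net, let $g=f-f_{G_*}$ and
$$
Z_i=(Y_i-f(X_i))^2-\varepsilon_i^2=g(X_i)^2-2g(X_i)\varepsilon_i .
$$
With $s=1/(4\sigma^2)$, assumption (A.2) and the uniform boundedness of $g$ give
$$
\mathbb E\exp(-sZ_i)\le\mathbb E\exp(-sg(X_i)^2/2)\le\exp(-c\|g\|_{L^2(\mu)}^2).
$$
By Markov's inequality and a union bound, with probability at least $1-1/n$, every $f$ in the net satisfies
$$
\frac1n\sum_iZ_i\ge c\|g\|_{L^2(\mu)}^2-C\delta_n^2 .
$$
With probability at least $1-1/n$, we also have $\max_i|\varepsilon_i|\le C\sqrt{\log n}$. On both events the inequality extends to all $f_G$, at a cost of $C\sqrt{\log n}/n$. Comparing the penalized criterion at $\widehat G_n$ and at $G_*$ finishes the proof. ∎

## Appendix B. Proof of Lemma 6

Parts (a) and (b) are classical. Part (c) is a Bernstein-type inequality for analytic families, and the use of a finitely generated ideal to prove such inequalities follows [16].

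(a) Expand $P$ in orthonormal tensor Legendre polynomials on a cube inside $B$. For a complex ball, use normalized monomials on a polydisc inside $B$. There are at most $(N+1)^d$ terms. Each coefficient is at most $\|P\|_{L^2(B)}$ in modulus, and each basis function is at most $C^{N+1}$ on $Z$.

(b) Normalize $\|\phi\|_V=1$ and put $\delta=\|\phi\|_{L^2(B)}$. We may assume $0<\delta\le1$. Choose $s$ below the radius of $B$ such that the concentric complex ball of radius $s$ lies in $V$. For $\eta\le1/2$, the Taylor polynomial of degree $N$ approximates $\phi$ within $2\eta^{N+1}$ on the concentric complex ball $B'$ of radius $\eta s$. Rescaling (a) gives
$$
\|\phi\|_{B'}\le C_\eta A^N(\delta+\eta^N),
$$
with $A$ depending only on $d$. Taking $\eta=A^{-2}$ and $\eta^N\asymp\delta$ gives $\|\phi\|_{B'}\le C\delta^{1/2}$.

Hadamard's three-circles theorem, applied on complex lines, gives the corresponding inequality for three concentric balls. Iterating it along finitely many chains of balls from $B'$ to $Z$ proves the claim.

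(c) Write $\xi=(\eta,\eta')$ and $\phi(\zeta,\xi)=h(\zeta,\eta)-h(\zeta,\eta')$. Fix $\xi_0\in\Theta^2$ and a polydisc $\mathbb D$ about it such that $\phi$ is bounded and holomorphic on $\Omega\times\mathbb D$.

The holomorphic germs at $\xi_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the germs $\phi(x,\cdot)$ with $x\in B$. It is generated by finitely many of them, say $\phi(x_i,\cdot)$. By Krull's intersection theorem, $I=\bigcap_k(I+\mathfrak m^k)$. Thus $I$ is the common kernel of a family of linear forms, each involving finitely many Taylor coefficients. Each such form, applied to $\phi(\zeta,\cdot)$, is holomorphic in $\zeta$ and vanishes on $B$. Hence $\phi(\zeta,\cdot)\in I$ for all $\zeta\in\Omega$.

The bounded holomorphic functions on $\mathbb D$ with germ in $I$ form a Banach space. It is the union over $k\ge1$ of the closed, convex, symmetric sets
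$$
\Big\{g:\ |g(\xi)|\le k\sum_i|\phi(x_i,\xi)|\ \text{ for all }\xi\in\mathbb D\text{ with }\|\xi-\xi_0\|\le1/k\Big\}.
$$
By Baire's theorem, one of these sets contains a ball about $0$. Since the family $\phi(\zeta,\cdot)$ is bounded, $|\phi(\zeta,\xi)|\le C\sum_i|\phi(x_i,\xi)|$ for all $\zeta\in\Omega$ and all $\xi$ near $\xi_0$. Compactness of $\Theta^2$ completes the proof. ∎
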